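# Sharp Lower Bounds on the Permanents of Lifts and on the Degree-$M$ Bethe Permanent for Large $M$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smarandache and Haenggi studied the upper bounds $\operatorname{perm}(\theta^{\uparrow\mathbf P})\le\operatorname{perm}(\theta)^M$ and $\operatorname{perm}_{\mathrm B,M}(\theta)\le\operatorname{perm}(\theta)$ for the degree-$M$ liftings of a non-negative $m\times m$ matrix $\theta$. We determine, for large $M$, how far below these bounds the left-hand sides can fall. There is an absolute constant $M_0$ such that, for all $M\ge M_0$, all $m$, and every lifting,
$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge 2^{-(M-1)m/2}\operatorname{perm}(\theta)^M,\qquad \operatorname{perm}_{\mathrm B,M}(\theta)\ge\Big(\tfrac12(M+1)^{1/M}\Big)^{m/2}\operatorname{perm}(\theta).$$
Both bounds are attained for every even $m$, and we find all cases of equality. The second improves a bound of Huang, Kashyap, and Vontobel, and it is false for $M=2,3$. We also show that, for every $M\ge2$, neither upper bound extends to bipartite factor graphs with real stable local polynomials.

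**Index Terms.** Bethe permanent, graph covers, matrix lifts, permanents, real stable polynomials.

## I. Introduction

### A. Permanents of lifts and Bethe permanents

Vontobel [2] described the Bethe permanent of a non-negative matrix $\theta$ through the permanents of its liftings $\theta^{\uparrow\mathbf P}$. He conjectured that
$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\le\operatorname{perm}(\theta)^M\qquad\text{and}\qquad \operatorname{perm}_{\mathrm B,M}(\theta)\le\operatorname{perm}(\theta).\tag{1}$$
These inequalities are the subject of the paper [1] by Smarandache and Haenggi, which also observes that the trivial lifting attains the first one. To improve (1), one has to exploit the averaging or a property of the lifting, such as connectivity. We ask how much can be gained in this way.

We answer this question for all $M\ge M_0$, where $M_0$ does not depend on $m$ or $\theta$. A single lifting gains at most the factor $2^{(M-1)m/2}$ (Theorem 12). The average over all liftings gains at most $(2^M/(M+1))^{m/2}$ (Theorem 15). Both factors are attained when $m$ is even. The constant $M_0$ is effective but very large. For every $M\ge2$, Theorem 12 still improves the previous bound by a factor exponential in $m$.

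A second way to strengthen (1) would be to enlarge the class of models. Theorem 16 rules out the natural candidate, the real stable factor graphs, for every $M\ge2$.

### B. Related work

The first inequality in (1) holds for $M=2$ by an argument of Csikvári [3]. Huang, Kashyap, and Vontobel [4] point out that the proof of the general case in [1] is incomplete, and they prove the second inequality. Nothing below depends on (1).

Gurvits [5] and Anari and Rezaei [6] proved $\operatorname{perm}_{\mathrm B}(\theta)\le\operatorname{perm}(\theta)\le2^{m/2}\operatorname{perm}_{\mathrm B}(\theta)$. Combined with $\operatorname{perm}_{\mathrm B}(\theta^{\uparrow\mathbf P})=\operatorname{perm}_{\mathrm B}(\theta)^M$ [2, Lemma 54], this bounds the permanent of each lifting from below. A bound for the average is given in [4, Theorem 4]. To our knowledge these are the best previous bounds. The table compares the constants that multiply $\operatorname{perm}(\theta)^M$.

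| | Previously, all $M$ | Here, $M\ge M_0$ (sharp for even $m$) |
|---|---|---|
| Every lifting | $(1/2^M)^{m/2}$ | $(2/2^M)^{m/2}$ |
| Average lifting | $(2/2^M)^{m/2}$ | $((M+1)/2^M)^{m/2}$ |

Anari [7] and Narang and Perkins [8] showed that near equality in the Anari–Rezaei bound forces most rows into almost isolated $2\times2$ blocks. We use this idea and their one-row stability estimate. Dong and Jain [9] sharpened the same bound in terms of the girth.

Stability alone does not give an exact constant, because arbitrarily weak couplings between the blocks must be accounted for with no loss. We handle them by an induction based on the Heilmann–Lieb theorem for single liftings, and by a resampling argument for the average.

### C. Paper outline

Section I-D fixes the notation and states the results we quote. Section II-A gives the extremal examples, and Section II-B collects three lemmas on rows with two large entries. Sections II-C and II-D treat single liftings, Section II-E the degree-$M$ Bethe permanent, and Section II-F real stable factor graphs. Section III concludes.

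### D. Notations and definitions

Logarithms are natural, $f(x)\triangleq-x\log x$, $h(x)\triangleq f(x)+f(1-x)$, and $H$ denotes entropy. The empty matrix has permanent $1$.

**Definition 1.** Let $\theta$ be a non-negative $m\times m$ matrix and $\mathbf P=(P_{ij})$ an $m\times m$ array of $M\times M$ permutation matrices. The *lifting* $\theta^{\uparrow\mathbf P}$ is the block matrix $(\theta_{ij}P_{ij})$. The *degree-$M$ Bethe permanent* is $\operatorname{perm}_{\mathrm B,M}(\theta)\triangleq\langle\operatorname{perm}(\theta^{\uparrow\mathbf P})\rangle^{1/M}$, where the average is over all $\mathbf P$.

As in [1], a permanent-product of a lifting has the form $\theta^R=\prod\theta_{ij}^{r_{ij}}$. Its *exponent matrix* $R$ has all line sums $M$, so it is a sum of $M$ permutation matrices. A uniform $P_{ij}$ maps a given $r$-set onto a given $r$-set with probability $1/\binom Mr$. This gives the known expansion (see [4])
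$$\operatorname{perm}_{\mathrm B,M}(\theta)^M=\sum_RC(R)\,\theta^R,\qquad C(R)=\frac{\prod_i\binom{M}{r_{i1},\dots,r_{im}}\prod_j\binom M{r_{1j},\dots,r_{mj}}}{\prod_{i,j}\binom M{r_{ij}}}.\tag2$$

When $Z\triangleq\operatorname{perm}(\theta)>0$, let $\mu(\sigma)\triangleq\prod_i\theta_{i\sigma(i)}/Z$ and $p_{ij}\triangleq\mu(\sigma(i)=j)$. By the decomposition of $R$, entries with $p_{ij}=0$ do not affect the permanent of any lifting.

**Definition 2.** A matrix $\theta$ with $Z>0$ is *extremal* if, after the entries with $p_{ij}=0$ are set to zero and the rows and columns are permuted, it is a direct sum of positive $2\times2$ matrices of rank one.

**Definition 3.** For a doubly stochastic matrix $\gamma$ with rows $\gamma_i$, let $H_{\mathrm B}(\gamma)\triangleq\sum_{i,j}\big(f(\gamma_{ij})-f(1-\gamma_{ij})\big)$. For a probability vector $q$ and a uniformly random order $\preceq$ on its coordinates, let
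$$T(q)\triangleq\mathbb E\sum_jq_j\log\sum_{k\succeq j}q_k,\qquad g(q)\triangleq T(q)+\sum_jf(1-q_j),\qquad d(q)\triangleq\tfrac12\log2-g(q).$$

We use the following three results.

- **(F1)** [5] If $A$ is non-negative and $X$ is doubly stochastic with support inside that of $A$, then $\log\operatorname{perm}(A)\ge\sum X_{ij}\log A_{ij}+H_{\mathrm B}(X)$.
- **(F2)** We always have $d(q)\ge0$ [6]. For each $s>0$ there is $\delta(s)>0$, independent of the dimension, such that $d(q)\ge\delta(s)$ unless $q$ has two entries that are at least $\frac12-s$ ([7, Lemma 9]; see also [8]).
- **(F3)** [10] In a graph with non-negative edge weights, give each matching its weight times the product of the variables $x_v$ over its unmatched vertices. The sum over all matchings is non-zero whenever $\operatorname{Re}x_v>0$ for all $v$.

## II. The Permanent of a Matrix Lift from Below

### A. Tightness of the bounds

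**Example 4.** Let $\theta$ be the $2\times2$ all-one matrix, so that $Z=2$. The bipartite graph of a lifting is a union of even cycles. If it is connected, then $\operatorname{perm}(\theta^{\uparrow\mathbf P})=2=2^{-(M-1)}Z^M$. This happens when $P_{22}$ is an $M$-cycle and the other blocks are identity matrices.

In (2) there are $M+1$ exponent matrices, each with $C(R)=1$. Hence $\operatorname{perm}_{\mathrm B,M}(\theta)^M=M+1$, as found in [2]. Direct sums and scalings of rows and columns give equality in both of our bounds for every even $m$.

The next example shows that the bound for the average needs a restriction on $M$.

**Example 5.** Let $\theta$ be the $3\times3$ all-one matrix. For $M=2$ there are $21$ exponent matrices, each with $C(R)=1$. For $M=3$, formula (2) gives $C(R)=(4/3)^a$, where $a$ is the number of rows of $R$ equal to $(1,1,1)$. The values $a=0,1,3$ occur $36$, $18$, and $1$ times. Therefore
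$$\frac{\operatorname{perm}_{\mathrm B,2}(\theta)^2}{Z^2}=\frac7{12}<\Big(\frac34\Big)^{3/2},\qquad\frac{\operatorname{perm}_{\mathrm B,3}(\theta)^3}{Z^3}=\frac{421}{1458}<\Big(\frac12\Big)^{3/2}.$$

### B. Rows with two heavy entries

**Definition 6.** Let $\gamma$ be doubly stochastic and $0<s\le\varepsilon_0\triangleq1/200$. A row is *$s$-balanced* if it has two entries that are at least $\frac12-s$. Their columns are its *heavy columns*. Two $s$-balanced rows form an *$s$-block* if they have the same heavy columns. They are *$s$-linked* if they share exactly one heavy column.

A line contains at most two entries that are at least $\frac12-s$. Thus distinct blocks have disjoint rows and columns, and a row of a block is never linked.

**Lemma 7.** Suppose that $\gamma$ has $B$ $s$-blocks, $U$ rows that are not $s$-balanced, and $\Lambda$ rows that are $s$-linked to another row. Then $m-2B\le2U+\Lambda$.

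*Proof.* Regard each balanced row as an edge joining its heavy columns. This multigraph has $m$ vertices, $m-U$ edges, and maximum degree at most two. Hence exactly $U$ of its components are paths, counting isolated vertices. A balanced row that is neither linked nor in a block forms one of these paths by itself. ∎

Let $\kappa\triangleq10^{-3}$. Define $D_i(\gamma)\triangleq d(\gamma_i)+\kappa$ if row $i$ is $\varepsilon_0$-linked to another row, and $D_i(\gamma)\triangleq d(\gamma_i)$ otherwise. Without the term $\kappa$, the next lemma is the entropy bound of [6]. A loss from long cycles is also found in [7], [8]; we need it row by row.

**Lemma 8.** If a random permutation $\sigma$ has marginal matrix $\gamma$, then
$$H(\sigma)\le H_{\mathrm B}(\gamma)+\sum_i\big(\tfrac12\log2-D_i(\gamma)\big).$$

*Proof.* Order the rows uniformly at random, independently of $\sigma$. Let $Y_i$ consist of this order and the values of $\sigma$ on the rows before $i$. Then $H(\sigma)=\sum_iH(\sigma(i)\mid Y_i)$.

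Let $Q_i(\cdot\mid Y_i)$ be $\gamma_i$ restricted to the unused columns and normalized. For fixed $\sigma$, the induced order on the columns is uniform. Hence
$$H(\sigma(i)\mid Y_i)=H(\gamma_i)+T(\gamma_i)-K_i.$$
Here $K_i\ge0$ is the divergence of the law of $(Y_i,\sigma(i))$ from the law in which $\sigma(i)$ is drawn from $Q_i$. Since $\sum_i(H(\gamma_i)+T(\gamma_i))=H_{\mathrm B}(\gamma)+\sum_ig(\gamma_i)$, it suffices to show that $K_i\ge\kappa$ for linked rows.

Let row $i$ have heavy columns $a,b$, and let row $i'$ have heavy columns $a,c$, with $c\ne b$. Let $E$ be the event that $i'$ precedes $i$, that $\sigma(i')=c$, and that $a$ and $b$ are unused when $i$ is reached. This event is determined by $Y_i$.

With probability at least $\frac12-3\varepsilon_0$ we have $\sigma(i)=a$ and $\sigma(i')=c$. In that case $i',i,\sigma^{-1}(b)$ are distinct, and they occur in this order with probability $\frac16$. Thus $\Pr(E,\sigma(i)=a)\ge0.08$. Also
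$$\Pr(E,\sigma(i)\ne a)\le\Pr(\sigma^{-1}(a)\notin\{i,i'\})\le0.01.$$
On $E$ we have $Q_i(a\mid Y_i)\le0.52$. The two laws therefore differ on the event $\{E,\sigma(i)=a\}$ by at least $0.48\cdot0.08-0.52\cdot0.01>0.03$. Pinsker's inequality gives $K_i\ge\kappa$. ∎

**Lemma 9.** Let $x,y\ge\frac1{20}$ and $z=1-x-y\ge0$. Let $q$ be a probability vector with $q_1\ge x$ and $q_2\ge y$, and put $\eta=1-q_1-q_2$. Then
$$g(q)\le\tfrac12(1-z)\,h\Big(\frac x{x+y}\Big)+8z-\tfrac13f(\eta).$$

*Proof.* Each of the coordinates $1,2$ follows the other with probability $\frac12$. Any other coordinate follows both with probability $\frac13$. Hence
$$T(q)\le\tfrac12q_1\log(1-q_2)+\tfrac12q_2\log(1-q_1)-\tfrac13f(\eta).$$
Substitute $q_1=(1-q_2)-\eta$ and $q_2=(1-q_1)-\eta$, and use $f(1-u)\le u$ for the remaining coordinates. This gives
$$g(q)\le\tfrac12\big(f(1-q_1)+f(1-q_2)\big)+\eta\log20+\eta-\tfrac13f(\eta).$$
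Since $x\le1-q_2\le x+z$, we have $f(1-q_2)\le f(x)+z\log20$. Likewise $f(1-q_1)\le f(y)+z\log20$. Finally, $f(x)+f(y)\le(1-z)h(x/(x+y))+z$, $\eta\le z$, and $\frac32+2\log20<8$. ∎

Fix an absolute constant $\varepsilon>0$ with $\log(1/(5\varepsilon))>1260$. From now on, a *block* is an $\varepsilon$-block of the marginal matrix $p$. A permutation is *closed* at a block if it maps its two rows to its two heavy columns, and *open* otherwise. The *leak* of a block is the $\mu$-probability of being open, which is at most $4\varepsilon$.

If an $\varepsilon$-balanced row $q$ has mass $\eta$ outside its heavy columns, Lemma 9 with $x=q_1$ and $y=q_2$ gives
$$d(q)\ge\tfrac13f(\eta)-8\eta\ge\tfrac16f(\eta).\tag3$$

### C. Removing an almost closed block

**Lemma 10.** Mark $M$ rows and $M$ columns of a non-negative square matrix. Let $N_r$ be the sum of the permanents obtained by deleting $r$ marked rows and $r$ marked columns. If $N_0>0$, then $N_1\ge MN_0^{1-1/M}N_M^{1/M}$.

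*Proof.* In (F3), set $x_v=x$ at the marked vertices and let the other variables tend to zero. By Hurwitz's theorem, $\sum_rN_rx^{2r}$ has no zero with $\operatorname{Re}x>0$. Since it is even, its zeros are imaginary. Hence $\sum_rN_ry^r=N_0\prod_{k=1}^M(1+a_ky)$ with all $a_k\ge0$. Apply the arithmetic-geometric mean inequality to the $a_k$. ∎

**Lemma 11.** Let $M\ge2$ and $0<\rho\le2^{-(M-1)/2}$. Suppose that
$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge\rho^m\operatorname{perm}(\theta)^M\tag4$$
holds for all matrices of smaller size and all their degree-$M$ liftings. If $\theta$ has a block with leak $\eta\le10^{-5}/M$, then (4) holds for $\theta$.

Equality requires that $\eta=0$, that the block has rank one and a connected lifting, and that equality holds for the complementary submatrix.

*Proof.* Place the block in rows and columns $1,2$. Scaling rows and columns does not affect (4). We may therefore assume $\theta_{11}=\theta_{22}=e^\tau$ and $\theta_{12}=\theta_{21}=e^{-\tau}$, with $\tau\ge0$.

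Let $\theta'$ be the complementary submatrix and $Z'$ its permanent. Subscripts on $Z'$ indicate deleted rows and columns. Write $Z=A_0+A_1+A_2$ according to the number of rows of the block that are matched outside it. Then
$$A_0=2\cosh(2\tau)Z'=(1-\eta)Z.$$

Let $G$ be the lifted block. It consists of cycles of lengths $4M_1,\dots,4M_s$ with $\sum M_k=M$, so $\operatorname{perm}(G)=\prod_k2\cosh(2M_k\tau)$. We use the inequality
$$\cosh(2n\tau)\ge\cosh(2\tau)^n\Big(1+\tbinom n2\tanh^2(2\tau)\Big).\tag5$$
It gives $\operatorname{perm}(G)\ge2\cosh(2\tau)^M$. By the hypothesis for $\theta'$, the matchings of the lifting that use no edge leaving $G$ have total weight at least
$$2\cosh(2\tau)^M\rho^{m-2}Z'^M=2^{1-M}\rho^{m-2}A_0^M\ge\rho^mA_0^M.\tag6$$

*Case 1: $s\ge2$ or $M\tau\ge0.01$.* If $s\ge2$, then (6) improves by a factor $2$. Otherwise $\tanh(2\tau)\ge1/(100M)$, and (5) improves (6) by a factor $1+1/40000$. Since $A_0^M\ge(1-10^{-5})Z^M$, inequality (4) holds strictly.

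*Case 2: $s=1$ and $M\tau<0.01$.* For $i,j\in\{1,2\}$ put
$$W_{ij}\triangleq\sum_{i',j'>2}\theta_{ij'}\theta_{i'j}Z'_{i',j'},\qquad W\triangleq\sum_{i,j}W_{ij},\qquad w\triangleq\frac W{2Z'}.$$
Then $e^{-\tau}W\le A_1\le e^\tau W$. In particular $w\le2A_1/A_0\le4\eta$, so $Mw\le4\cdot10^{-5}$.

To bound $A_2$, we use the standard switching inequality
$$Z'\,Z'_{\{i',i''\},\{j',j''\}}\le Z'_{i',j'}Z'_{i'',j''}+Z'_{i',j''}Z'_{i'',j'}.$$
To prove it, superimpose two matchings counted on the left. The alternating path starting at $i'$ ends at $j'$ or $j''$, and switching along it is a weight-preserving injection.

Consequently $A_2\le(W_{11}W_{22}+W_{12}W_{21})/Z'\le W^2/(4Z')$. Hence $Z/A_0\le1+e^\tau w+w^2/2$, and
$$Z^M\le A_0^M\exp(1.01Mw).\tag7$$

Now count the matchings of the lifting in which exactly one row of $G$ is matched outside $G$. Such a matching uses one copy of an entry $\theta_{ij'}$ and one copy of an entry $\theta_{i'j}$. Deleting one row and one column from the cycle $G$ leaves a unique perfect matching, whose weight is at least $e^{-2M\tau}\ge e^{-0.02}$.

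The remaining factor, summed over the two copies, is the number $N_1$ of Lemma 10 for the lifting of $\theta'$, with the copies of $i'$ and $j'$ marked. Both $N_0$ and $N_M$ are permanents of liftings of smaller matrices. Therefore
$$N_1\ge M\big(\rho^{m-2}Z'^M\big)^{1-1/M}\big(\rho^{m-3}(Z'_{i',j'})^M\big)^{1/M}\ge2^{1/4}M\rho^{m-2}Z'^{M-1}Z'_{i',j'},$$
because $\rho^{-1/M}\ge2^{1/4}$.

These matchings thus have total weight at least $2e^{-0.02}2^{1/4}Mw\,\rho^{m-2}Z'^M$. Adding (6) and using $\cosh(2\tau)^M\le e^{0.001}$, we obtain
$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge\rho^mA_0^M(1+1.1Mw).$$
Together with (7), this proves (4), strictly unless $w=0$.

If $w=0$, then $\eta=0$. By (5), equality in (6) then requires $\tau=0$, and it also requires equality for $\theta'$. ∎

### D. Lower bounding the permanent of a lifting

**Theorem 12.** There is an absolute constant $c_0>0$ such that, for all $M\ge2$, every non-negative $m\times m$ matrix $\theta$, and every $\mathbf P$,
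$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge\Big(2^{-M/2}\min\{\sqrt2,M^{c_0}\}\Big)^m\operatorname{perm}(\theta)^M.$$
In particular, for $M\ge2^{1/(2c_0)}$,
$$\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge2^{-(M-1)m/2}\operatorname{perm}(\theta)^M.$$
For such $M$ and $\operatorname{perm}(\theta)>0$, equality holds if and only if $\theta$ is extremal and each of its $2\times2$ summands has a connected lifting.

*Proof.* Let $\delta_1\triangleq\min\{\delta(\varepsilon)/2,\kappa\}$ and $c_0\triangleq\frac12\min\{\delta_1,10^{-5}/24\}$. We use induction on $m$, starting from $m=0$, and may assume $Z>0$. If some block has leak at most $10^{-5}/M$, Lemma 11 applies. Suppose that none has.

Apply (F1) to $\theta^{\uparrow\mathbf P}$ with $X=p^{\uparrow\mathbf P}$. Since $\log Z=\sum p_{ij}\log\theta_{ij}+H(\mu)$, Lemma 8 gives
$$\log\operatorname{perm}(\theta^{\uparrow\mathbf P})\ge M\log Z-\frac{Mm}2\log2+M\sum_iD_i(p).\tag8$$

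Let $B$ be the number of blocks. In each block, some row has mass at least $10^{-5}/(2M)$ outside its heavy columns. By (3), this row contributes at least $\frac{10^{-5}}{12}\log M$ to the last term of (8).

By (F2) and Lemma 7, the rows outside the blocks contribute at least $M\delta_1(m-2B)$. The last term of (8) therefore exceeds $c_0m\log M$, and the bound holds strictly.

Equality can thus arise only through Lemma 11, and induction gives the stated structure. The converse follows from Example 4. ∎

### E. Lower bounding the degree-$M$ Bethe permanent

The bound in [4] is proved by removing one permutation at a time from the exponent matrix. The next lemma is an entropy form of that idea, in which the law of the permutations can be chosen freely.

We will use the following identity. Suppose that a word of length $M$ with letter counts $n_1,n_2,\dots$ is arranged uniformly at random, and let $q^k$ be the empirical distribution of its first $k$ letters. The chain rule, applied from the last letter to the first, gives
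$$\log\binom M{n_1,n_2,\dots}=\sum_{k=1}^M\mathbb E\,H(q^k).\tag9$$

**Lemma 13.** Let $(\sigma_1,\dots,\sigma_M)$ be exchangeable, with law $\nu$ supported inside the support of $\mu^{\otimes M}$. Let $\gamma^k$ be the average of the permutation matrices of $\sigma_1,\dots,\sigma_k$. Then
$$\log\frac{Z^M}{\operatorname{perm}_{\mathrm B,M}(\theta)^M}\le\mathrm{KL}(\nu\,\|\,\mu^{\otimes M})+\sum_{k=1}^M\sum_i\mathbb E\big[\tfrac12\log2-D_i(\gamma^k)\big].$$

*Proof.* Put $R=M\gamma^M$. By (2) and Jensen's inequality,
$$\log\operatorname{perm}_{\mathrm B,M}(\theta)^M\ge H(R)+\mathbb E\log C(R)+\mathbb E\log\theta^R.$$
Apply (9) to each row, each column, and each entry of $R$. This gives $\mathbb E\log C(R)=\sum_k\mathbb E\,H_{\mathrm B}(\gamma^k)$.

Revealing $R,\sigma_M,\dots,\sigma_1$ in turn gives $H(\nu)\le H(R)+\sum_kH(\sigma_k\mid\gamma^k)$. By exchangeability, $\sigma_k$ has marginal matrix $\gamma^k$ conditionally on $\gamma^k$. Lemma 8 therefore bounds each conditional entropy. The claim follows from
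$$\mathrm{KL}(\nu\,\|\,\mu^{\otimes M})=M\log Z-H(\nu)-\mathbb E\log\theta^R.\qquad∎$$

We now choose $\nu$. A permutation that is closed at a block is in one of two *states* there. Under $\mu$, condition on the set of closed blocks and on the values outside them. The states are then independent, and each block takes its heavier state, called state 1, with a fixed probability $t$. The bounds on the marginals and on the leak give $\frac12\le t\le0.6$.

Draw $M$ independent samples from $\mu$. For a given block, let $L$ be the number of open samples and $n=M-L$. Independently for each block, redraw the states of its $n$ closed samples. To do so, choose a number $j$ with probability $\omega(j)$, and give state 1 to a uniformly random set of $j$ of these samples. The law $\omega$ is as follows.

- If $L=0$, then $\omega(j)$ is proportional to $t^j(1-t)^{M-j}$ for $0\le j\le M$.
- If $1\le L\le M/2$, then $\omega$ is uniform on the integers in $[0.6n,0.8n]$.
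- If $L>M/2$, then $\omega$ is binomial with parameters $n$ and $t$.

The resulting law $\nu$ is exchangeable, and the rows outside the blocks are unchanged. Its divergence from $\mu^{\otimes M}$ is a sum over the blocks. A block with rows $i_1,i_2$ contributes at most $\mathbb E\,\Gamma$ to the right-hand side of Lemma 13, where
$$\Gamma\triangleq\log\frac{\omega(j)}{\binom njt^j(1-t)^{n-j}}+\sum_{k=1}^M\big(g(\gamma^k_{i_1})+g(\gamma^k_{i_2})\big).$$

**Lemma 14.** If $M\ge1/\varepsilon$, then $\mathbb E\,\Gamma\le\Gamma_0\triangleq M\log2-\log(M+1)$. The inequality is strict unless the leak is zero and $t=\frac12$.

*Proof.* Let $x_k,y_k,z_k$ be the fractions of the first $k$ samples that are in state 1, in state 2, and open. Put $h_k=(1-z_k)h(x_k/(x_k+y_k))$, with $h_k=0$ if $z_k=1$. Apply (9) to the three-letter word and to the open/closed word, and subtract. This gives
$$\sum_k\mathbb E[h_k\mid L,j]=\log\tbinom nj.\tag{10}$$

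*Case $L=0$.* Both rows have $g=h_k/2$. By (10), the conditional mean of $\Gamma$ is $-\log\sum_jt^j(1-t)^{M-j}$. Jensen's inequality gives
$$\sum_{j=0}^Mt^j(1-t)^{M-j}=(M+1)\int_0^1\big(ut+(1-u)(1-t)\big)^Mdu\ge\frac{M+1}{2^M},$$
with equality only for $t=\frac12$. Thus $\mathbb E[\Gamma\mid L=0]\le\Gamma_0$.

*Case $1\le L\le M/2$.* Here $\omega(j)\le20/(M+1)$. Also $t^j(1-t)^{n-j}\ge2^{-n}$, because $j/n\ge t\ge\frac12$. Hence
$$\log\frac{\omega(j)}{t^j(1-t)^{n-j}}\le\Gamma_0+3.\tag{11}$$

Let $F_k$ be the event $\min\{x_k,y_k\}<\frac1{20}$. We have $x_M,y_M\ge\frac1{10}$. Hoeffding's inequality for sampling without replacement [11] therefore gives
$$\sum_k\Pr(F_k\mid L,j)\le\sum_{k\ge1}2e^{-k/200}\le400.$$

Let $\eta_1,\eta_2$ be the masses of $\gamma^k_{i_1},\gamma^k_{i_2}$ outside the block. Each is at most $z_k$, and their sum is at least $z_k$. Hence $f(\eta_1)+f(\eta_2)\ge f(z_k)$. Using Lemma 9 off $F_k$ and (F2) on $F_k$, we get
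$$g(\gamma^k_{i_1})+g(\gamma^k_{i_2})\le h_k+16z_k-\tfrac13f(z_k)+\mathbf 1_{F_k}.\tag{12}$$

Given $L$ and $j$, we have $\mathbb Ez_k=L/M$. Given in addition that sample $k$ is open, the mean of $z_k$ is at most $\frac1k+\frac LM\le\frac LM(1+\frac Mk)$. By exchangeability and Jensen's inequality,
$$\sum_k\mathbb E[f(z_k)\mid L,j]\ge\frac LM\sum_k\Big(\log\frac ML-\log\Big(1+\frac Mk\Big)\Big)\ge L\log\frac M{4L},$$
where we used $\prod_k(1+M/k)=\binom{2M}M\le4^M$. Combining this with (10)–(12) and $L\ge1$ gives
$$\mathbb E[\Gamma\mid L]\le\Gamma_0+420L-\frac L3\log\frac ML.\tag{13}$$

*Case $L>M/2$.* The first term of $\Gamma$ vanishes, so $\Gamma\le M\log2$ by (F2). Since $\log(M+1)\le2L$, inequality (13) holds again.

Finally, $L$ is binomial with parameters $M$ and $\eta$, where $\eta\le4\varepsilon$ is the leak. Conditioning on one open sample and using Jensen's inequality gives
$$\mathbb E\Big[L\log\frac ML\Big]\ge M\eta\log\frac1{\eta+1/M}\ge M\eta\log\frac1{5\varepsilon}.$$
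By the choice of $\varepsilon$, the last two terms of (13) have negative mean whenever $\eta>0$. ∎

**Theorem 15.** There is an absolute constant $M_0$ such that, for all $M\ge M_0$ and every non-negative $m\times m$ matrix $\theta$,
$$\operatorname{perm}_{\mathrm B,M}(\theta)\ge\left(\frac{(M+1)^{1/M}}2\right)^{m/2}\operatorname{perm}(\theta).$$
If $\operatorname{perm}(\theta)>0$, equality holds if and only if $\theta$ is extremal.

*Proof.* Assume $Z>0$ and apply Lemma 13 to the law $\nu$ above. By Lemma 14, the $B$ blocks contribute at most $B\Gamma_0$.

For a row $i$ outside the blocks, $\gamma_i^k$ is the empirical distribution of $k$ independent samples from $p_i$. Hence $\mathbb E\|\gamma_i^k-p_i\|_2^2\le1/k$. Let $k\ge k_0\triangleq\lceil16/\varepsilon^2\rceil$. With probability at least $\frac12$, any two given rows outside the blocks are then entrywise within $\varepsilon/2$ of the corresponding rows of $p$.

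It follows that a row that is not $\varepsilon$-balanced in $p$ is not $\varepsilon/2$-balanced in $\gamma^k$, with probability at least $\frac12$. Similarly, a row that is $\varepsilon$-linked in $p$ is $\varepsilon_0$-linked in $\gamma^k$, with probability at least $\frac12$. In both cases
$$\mathbb E\,D_i(\gamma^k)\ge\delta_2\triangleq\tfrac12\min\{\delta(\varepsilon/2),\kappa\}.$$

By Lemma 7, at least $(m-2B)/2$ rows are of these two kinds. Since all $D_i\ge0$, the rows outside the blocks contribute at most
$$\frac{m-2B}2\big(M\log2-\delta_2(M-k_0)\big).$$

Choose $M_0\ge1/\varepsilon$ so that $\delta_2(M-k_0)>\log(M+1)$ for all $M\ge M_0$. The total contribution is then at most $m\Gamma_0/2$, which is the asserted bound.

Equality requires $m=2B$, with zero leak and $t=\frac12$ in every block. This means that $\theta$ is extremal. The converse follows from Example 4. ∎

We enlarge $M_0$, if necessary, so that it also exceeds the threshold in Theorem 12.

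### F. The upper bounds do not extend to real stable factor graphs

Consider a bipartite multigraph in which each node carries a multi-affine polynomial, with non-negative coefficients, in the variables of its edges. Its partition function $Z$ is the sum, over all edge sets, of the product of the corresponding coefficients. Permanents arise when all the polynomials are linear forms.

An $M$-cover replaces each node by $M$ copies and each edge by a perfect matching between the copies. When the polynomials are homogeneous and real stable, the Bethe partition function is still at most $Z$ [12], [13]. The corresponding statement for finite covers fails at every degree.

**Theorem 16.** For every $M\ge2$ there is a bipartite factor graph with homogeneous real stable local polynomials whose $M$-covers have average partition function greater than $Z^M$.

*Proof.* Let $\xi=1/(4M^2)$. Take $n$ left nodes, arranged cyclically. Each has edges $a,b,c,c'$ and the polynomial
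$$(x_a+x_b)x_c+4x_ax_b+\xi\,(x_a+x_b+x_c)x_{c'}.$$
This is $\det(\sum_ex_ev_ev_e^{\mathsf T})$ for $v_a=(1,1)$, $v_b=(-1,1)$, $v_c=(1,0)$, and $v_{c'}=(0,\sqrt\xi)$. It is therefore real stable.

Every right node has degree two and requires exactly one of its edges to be used. One right node joins the edges $c,c'$ of each left node. Another joins its edge $b$ to the edge $a$ of the next left node. In a valid edge set, either all left nodes use $a$ or all use $b$. Hence $Z=2(1+\xi)^n$.

In a cover, consider the $M$ copies of one left node. The edge $c$ of copy $s$ is joined to the edge $c'$ of copy $\pi(s)$, where $\pi$ is a uniform permutation. Let $S$ be the set of copies that do not use $a$, and $S'$ the set of copies that use $b$. Counting used edges shows that $|S|=|S'|$.

The next left node must have as its set $S$ the image of $S'$ under an independent uniform permutation. The average partition function is therefore $\sum_r\lambda_r^n$. Here $\lambda_r$ is the total weight of the configurations at these $M$ copies, averaged over $\pi$ and over a uniform $r$-set $S$.

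We keep three kinds of configuration.

- If every copy uses $c$, the weight is $1$.
- For each fixed point $s$ of $\pi$, copy $s$ may use $c'$ instead of $c$, with weight $\xi$.
- For each $s\notin S$ with $\pi(s)\in S$, copy $s$ may use $a,b$ while copy $\pi(s)$ uses $c,c'$, with weight $4\xi$.

For $r=\lfloor M/2\rfloor$ this gives
$$\lambda_r\ge1+\xi\Big(1+\frac{4r(M-r)}M\Big)\ge1+\xi\Big(M+\frac12\Big).$$
On the other hand, $(1+\xi)^M\le1+M\xi+M^2\xi^2=1+\xi(M+\frac14)$. Hence $\lambda_r^n>2^M(1+\xi)^{Mn}=Z^M$ for large $n$. ∎

## III. Conclusions

For $M\ge M_0$ and even $m$, the minimum of $\operatorname{perm}(\theta^{\uparrow\mathbf P})/\operatorname{perm}(\theta)^M$ is exactly $2^{-(M-1)m/2}$. In the same range, the maximum of $\operatorname{perm}(\theta)/\operatorname{perm}_{\mathrm B,M}(\theta)$ is exactly $\big(2(M+1)^{-1/M}\big)^{m/2}$. These are the largest gains that any refinement of (1) can achieve in this range. Theorem 16 shows that a proof of the first inequality in (1), which we do not settle, must use more than the real stability of the local polynomials.

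We have not determined the sharp constants for $M<M_0$ or for odd $m$. We know of no counterexample to the bound $2^{-(M-1)m/2}$ for single liftings at any $M$. For the average, Example 5 shows that the $2\times2$ blocks are not extremal when $M=2,3$.

## References

[1] R. Smarandache and M. Haenggi, "Bounding the Bethe and the degree-$M$ Bethe permanents," arXiv:1503.02217, 2015.

[2] P. O. Vontobel, "The Bethe permanent of a nonnegative matrix," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[3] P. Csikvári, "Lower matching conjecture, and a new proof of Schrijver's and Gurvits's theorems," *J. Eur. Math. Soc.*, vol. 19, 2017.

[4] Y. Huang, N. Kashyap, and P. O. Vontobel, "Degree-$M$ Bethe and Sinkhorn permanent based bounds on the permanent of a non-negative matrix," *IEEE Trans. Inf. Theory*, 2024; arXiv:2306.02280.

[5] L. Gurvits, "Unleashing the power of Schrijver's permanental inequality with the help of the Bethe approximation," arXiv:1106.2844.

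[6] N. Anari and A. Rezaei, "A tight analysis of Bethe approximation for permanent," *Proc. FOCS*, 2019.

[7] N. Anari, "Beyond the Bethe approximation of the permanent," arXiv:2608.28031, 2026.

[8] I. Narang and W. Perkins, "Structural corrections to the Bethe approximation of the permanent," arXiv:2608.31061, 2026.

[9] D. Dong and V. Jain, "Optimal girth-dependent bounds for the Bethe approximation of the permanent," arXiv:2609.02017, 2026.

[10] O. J. Heilmann and E. H. Lieb, "Theory of monomer-dimer systems," *Comm. Math. Phys.*, vol. 25, 1972.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, 1963.

[12] N. Anari and S. Oveis Gharan, "A generalization of permanent inequalities and applications in counting and optimization," *Proc. STOC*, 2017.

[13] D. Straszak and N. K. Vishnoi, "Belief propagation, Bethe approximation and polynomials," *IEEE Trans. Inf. Theory*, vol. 65, 2019.
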